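\documentclass[notitlepage]{report}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{chapter}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ecost}{\mathrm{ECost}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\cheap}{\mathrm{CHEAP}}
\newcommand{\good}{\mathrm{GOOD}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bQ}{\mathbf{Q}}
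\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Optimal Agnostic Control of Unknown Linear Dynamics in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle in $\R^N$ obeys $dq=(Aq+u)\,dt+dW$, $q(0)=0$, and we pay $\int_0^T(|q|^2+|u|^2)\,dt$. We know only that the matrix $A$ has operator norm at most $M$. We determine the limit of the least possible worst-case regret as $N\to\infty$ with $M$ fixed, both for fixed $T$ and for $T\to\infty$ with $T=o(N)$. The limit is achieved by a strategy that never estimates $A$: it draws at random a scalar linear feedback with memory and applies it to every coordinate. Once $T/N\to\infty$, one can instead nearly match an opponent who knows $A$. For $T\ge1$ and $M\ge3$, the limiting multiplicative regret has exact order $M^2\log\log M/\log M$. For fixed $T$, we also give one strategy that is asymptotically optimal for all rotation-invariant priors on these matrices. For fixed $T$ and symmetric $A$, we find asymptotically least favorable priors whose eigenvalues lie in a fixed finite set. No assumption about a Bellman equation is needed.
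\end{abstract}

\tableofcontents

\section*{Introduction}

Agnostic control asks for the smallest possible regret over a given time horizon, when the dynamics are unknown and no prior is supplied. Carruth, Eggl, Fefferman and Rowley \cite{CEFR} treated a particle in one dimension whose unknown growth rate lies in a bounded interval. Under an assumption on a Bellman equation, they showed that the best strategy is Bayesian for a prior with finite support. They asked what happens for a particle in $\R^N$, and whether the required computations then get out of hand.

There is reason for concern. The Bellman equation for an unknown $N\times N$ matrix has on the order of $N^2$ variables. Nevertheless, we show that the problem becomes simpler as $N\to\infty$. It reduces to an optimization over scalar functions of two time variables. We use this reduction to describe asymptotically optimal strategies, to find the order of magnitude of their regret, and to locate the horizon at which learning the matrix begins to pay.

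\subsection*{The Model System}

The position $q(t)$ and the control $u(t)$ belong to $\R^N$, and
\[
dq=(Aq+u)\,dt+dW,\qquad q(0)=0,
\]
where $W$ is standard Brownian motion in $\R^N$. Fix $M>0$. The unknown $A$ belongs to the set $\cA_N$ of real $N\times N$ matrices with operator norm $\|A\|\le M$. It need not be stable or normal. We put $\cA=\bigcup_N\cA_N$.

A strategy $\sigma$ selects $u(t)$ using the path observed so far and, if desired, coin flips. Its expected cost per coordinate is
\[
\ecost_T(\sigma,A)=\frac1N\,\E\int_0^T\big(|q|^2+|u|^2\big)\,dt .
\]
Let $\Opt_T(A)$ be the least such cost for an opponent who knows $A$. We set
\[
\regret(\sigma,A)=\frac{\ecost_T(\sigma,A)-\alpha(A)}{\beta(A)},
\]
with one of the following choices.
\begin{itemize}
\item \emph{Additive regret} (per unit time): $\alpha=\Opt_T$ and $\beta=T$.
\item \emph{Multiplicative regret}: $\alpha=0$ and $\beta=\Opt_T$.
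\item \emph{Hybrid regret}: $\alpha=0$ and $\beta=\Opt_T+\gamma$, for a fixed $\gamma>0$.
\end{itemize}
The quantity we wish to understand is
\[
R_N(T)=\inf_\sigma\ \sup_{A\in\cA_N}\regret(\sigma,A).
\]

A \emph{kernel} is a real function $K\in L^2([0,T]^2)$ with $K(t,s)=0$ for $t\le s$. It defines the \emph{scalar linear strategy} $\sigma_K$ by
\[
u(t)=\int_0^tK(t,s)\,dY(s),\qquad Y(t)=q(t)-\int_0^tu(s)\,ds .
\]
Here each coordinate of $u$ depends only on the same coordinate of $q$, through the same linear rule. Thus $\sigma_K$ makes sense in every dimension. Put
\[
J_T(K,A)=\ecost_T(\sigma_K,A),\qquad \Lin_T(A)=\inf_KJ_T(K,A).
\]
The cost $J_T$ is given by the explicit series \eqref{eq:J}, which involves $A$ only through the numbers $N^{-1}\tr((A^i)^\top A^j)$.

Our first result concerns Bayesian control. Let $dO$ be Haar probability measure on the orthogonal group of $\R^N$.

\begin{thm}\label{thm:bayes}
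Fix $M$ and $T$. There exist numbers $\varepsilon_N\to0$ and strategies $\sigma_N$ such that the following hold for all $D\in\cA_N$.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item Every strategy $\sigma$ satisfies $\int\ecost_T(\sigma,O^\top DO)\,dO\ge\Lin_T(D)-\varepsilon_N$.
\item $\ecost_T(\sigma_N,D)\le\Lin_T(D)+\varepsilon_N$.
\end{enumerate}
Hence $\sigma_N$ is within $2\varepsilon_N$ of optimal for every prior on $\cA_N$ that is invariant under orthogonal conjugation.
\end{thm}

We turn to agnostic control. For a probability measure $\lambda$ on kernels, let $\sigma_\lambda$ be the strategy that draws $K$ from $\lambda$ at time $0$ and then plays $\sigma_K$. Define
\[
R_\infty(T)=\sup_{A\in\cA}\frac{\Lin_T(A)-\alpha(A)}{\beta(A)} .
\]
The next two theorems are our main results.

\begin{thm}[The High-Dimensional Limit]\label{thm:main}
Fix $M$ and one of the three notions of regret.
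\begin{enumerate}[label=\textup{(\Alph*)}]
\item For each $T$ there is a measure $\lambda$, independent of $N$, such that $\regret(\sigma_\lambda,A)\le R_\infty(T)$ for all $A\in\cA$. In particular, $R_N(T)\le R_\infty(T)$ for every $N$.
\item For fixed $T$, we have $R_N(T)\to R_\infty(T)$ as $N\to\infty$.
\item The limit $R_\infty(\infty)=\lim_{T\to\infty}R_\infty(T)$ exists. If $T\to\infty$ and $T/N\to0$, then $R_N(T)\to R_\infty(\infty)$.
\item If $T/N\to\infty$, then $R_N(T)$ tends to $0$ for additive regret, and to $1$ for multiplicative and hybrid regret.
\end{enumerate}
\end{thm}

So $R_\infty(T)$ is exactly the best regret bound that holds in all dimensions.

\begin{thm}[The Size of the Regret]\label{thm:size}
There are absolute constants $c,C>0$ such that, for multiplicative regret, $M\ge3$ and $1\le T\le\infty$,
\[
c\,\frac{M^2\log\log M}{\log M}\ \le\ R_\infty(T)\ \le\ C\,\frac{M^2\log\log M}{\log M}.
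\]
The upper bound is achieved by an explicit deterministic scalar linear strategy.
\end{thm}

For $N=1$ and fixed $T$, the multiplicative regret can be kept bounded as $M\to\infty$ \cite{CEFRW}. Theorem \ref{thm:size} shows that no such bound is uniform in $N$. In the other direction, the \emph{safe feedback} $u=-(M+1)q$ has regret of order $M^2$ at $A=-MI$, so it misses the optimal order. The strategy in Theorem \ref{thm:size} applies no control for a time about $(\log M)/M$, cancels the accumulated displacement in a short burst, and repeats.

Finally, the finite-support theorem of \cite{CEFR} has a counterpart in which the eigenvalue distribution of $A$ takes the place of the prior.

\begin{thm}\label{thm:sym}
Theorems \ref{thm:main} and \ref{thm:size} remain true if $\cA_N$ is restricted to symmetric matrices throughout. In that setting, for fixed $M$ and $T$, there is a probability measure $\mu$ on a finite subset of $[-M,M]$ with the following properties.
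\begin{enumerate}[label=\textup{(\Roman*)}]
\item In dimension one, the function $a\mapsto\regret(\sigma_\lambda,a)$ on $[-M,M]$ attains its maximum $R_\infty(T)$ at every point of the support of $\mu$.
\item If the eigenvalue distributions of diagonal matrices $D_N\in\cA_N$ converge weakly to $\mu$, then $\inf_\sigma\int\regret(\sigma,O^\top D_NO)\,dO\to R_\infty(T)$.
\end{enumerate}
\end{thm}

\subsection*{Recap}

Suppose the dimension is large and the horizon is small compared with it. Then a randomly drawn scalar linear feedback has nearly the least worst-case regret among all strategies, however they probe or estimate. For large $M$ and $T\ge1$, its multiplicative regret is of order $M^2\log\log M/\log M$. When the horizon is large compared with the dimension, learning brings this ratio down to nearly $1$.

\subsection*{Ideas from the Proofs}

The main task is a lower bound on the cost of an arbitrary strategy during one window of time, when $A=O^\top DO$ and $O$ is random. The posterior is then a non-Gaussian measure on the orthogonal group. We handle it in three steps.

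First, we freeze the drift $Aq$ on each of finitely many subintervals. By symmetry, any direction that the controller has not yet seen is as good as a random one. The control therefore lies in the span of the earlier observations and a small subspace independent of the noise. A deterministic argument shows that such a control cannot appreciably beat the best kernel, unless the noise is atypical. That has probability at most $e^{-cN}$, where $c$ does not depend on the number of subintervals.

Second, we allow a past of length $o(N)$. We reveal $O$ on the few directions that have been strongly excited. The remaining information changes probabilities in the window by a factor $e^{o(N)}$.

Third, we unfreeze the drift. The relative entropy of this change is a small multiple of $N$, which the exponential bound absorbs.

The upper bound in Theorem \ref{thm:size} comes from a burst built from the Legendre polynomial of degree $n$. For every $A$ it shrinks the displacement by a factor of order $1/n!$, while the noise it feeds back costs only $O(\log n)$. For the lower bound, a kernel that spends less than $c\log n$ must be nearly inactive at some time scale. It then fails to slow a mode growing at the corresponding rate, and analyticity carries that failure to growth rates in the allowed range.

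\subsection*{Future Directions}

Our arguments leave several questions open.
\begin{itemize}
\item Find the limit of $R_N(T)$ when $T/N$ tends to a positive constant.
\item Find the rate of convergence in $N$, and the sharp constant in Theorem \ref{thm:size}.
\item Compute $\lambda$ efficiently. The minimization over kernels is not known to be convex, and we give no algorithm for it.
\item Allow an unknown input matrix, or noise and costs that are not rotation invariant.
\end{itemize}

\subsection*{Survey of Prior Literature}

The closest work is \cite{CEFR}, together with its extension to an unbounded scalar parameter \cite{CEFR2}. Bounded multiplicative regret in one dimension was obtained in \cite{CEFRW}, and for an unknown control coefficient in \cite{Car}. An unknown additive drift was studied in \cite{FGRW,GGFR}. We take from \cite{CEFR} the notions of regret, the use of convexity for mixed strategies, and the analyticity argument for finite support.

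Much of the literature on adaptive linear-quadratic control concerns the growth of additive regret as $T\to\infty$; see \cite{AS,CCK,SF}. Its dependence on dimension is studied in \cite{CH,PSAB,TZMMP}. In particular, Chen and Hazan \cite{CH} use the rotation invariance of a Gaussian matrix to prove a lower bound over a horizon proportional to the dimension. These results bound the order of the regret and do not identify a limiting minimax value. Part (D) of Theorem \ref{thm:main} follows the familiar plan of estimating first and controlling afterward.

The first step of our lower bound adapts an idea from query complexity. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN} reduce adaptive matrix-vector queries of a rotation-invariant matrix to block Krylov methods. Related results on optimal first order methods for large random problems appear in \cite{CMW,PS}, and exact high-dimensional Bayes regret for Gaussian bandits is studied in \cite{SZB}. In our problem the observations form a continuous path, which spans $\R^N$ immediately, so a count of queries is not enough. Theorem \ref{thm:bayes}(B) is in the spirit of the compound decision theory of Robbins \cite{Rob}.

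Periodic linear controllers are known to improve robustness \cite{KPT,Kab} and to imitate adaptation \cite{Mil}. Alternating between waiting and acting appears in \cite{Ins}. We have not found the burst \eqref{eq:burst}, or the rate in Theorem \ref{thm:size}, in earlier work.

\chapter{The Game}

We write $\|\cdot\|$ for operator norms, $\|\cdot\|_2$ for Hilbert--Schmidt norms, and $\ntr$ for the trace of a matrix divided by its size. Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

Under a reference measure $\prob_0$, let $Y$ be standard Brownian motion in $\R^N$, and let $\xi$ be an independent uniform random variable (the coin flips). Let $\cF_t$ be the completed filtration generated by $\xi$ and $Y$. A \emph{strategy} is a progressively measurable process $u$, with $\int_0^T|u|^2<\infty$ almost surely, such that
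\begin{equation}\label{eq:L}
\mathcal L_t(A)=\exp\Big(\int_0^t\ip{Aq}{dY}-\frac12\int_0^t|Aq|^2ds\Big),\qquad q(t)=Y(t)+\int_0^tu\,ds,
\end{equation}
is a martingale for each $A\in\cA_N$. The law of the game with matrix $A$ is $\mathcal L_T(A)\,\prob_0$. Under that law, $W=Y-\int Aq\,dt$ is Brownian motion, by Girsanov's theorem. The martingale condition just excludes explosion. For the strategies constructed below, it follows from Novikov's criterion on short intervals or from linear growth \cite[Section 3.5]{KS}.

We recall the classical solution for known $A$ \cite{Ast}. Let $\ip{P_tx}{x}$ be the least cost, over a horizon $t$, of the noiseless system started at $x$. Then
\begin{equation}\label{eq:opt}
\Opt_T(A)=\int_0^T\ntr P_t\,dt ,
\end{equation}
and $P_t$ increases to the positive definite solution $P=P(A)$ of
\begin{equation}\label{eq:ric}
A^\top P+PA-P^2+I=0 .
\end{equation}
Testing \eqref{eq:ric} on an eigenvector shows that each eigenvalue of $P$ equals $a+\sqrt{a^2+1}$ for some $|a|\le M$. So $cI\le P\le CI$. The optimal noiseless path for horizon $t$ has $|q(s)|^2\le C|x|^2/t$ at some time $s\le t$. Continuing optimally from there gives $P\le P_t+(C/t)I$. Therefore
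\begin{equation}\label{eq:optlim}
T^{-1}\Opt_T(A)\to\ntr P(A)\quad\text{as }T\to\infty,\text{ uniformly on }\cA .
\end{equation}
The noiseless identity $e^{At}x=q(t)-\int_0^te^{A(t-r)}u(r)\,dr$ shows that, for each $T>0$, $\Opt_T$ has a positive lower bound on $\cA$. Since $P_t$ increases, $\Opt_T\ge cT$ for $T\ge1$. The safe feedback is a scalar linear strategy with cost at most $CT$. Hence $\Opt_T\le\Lin_T\le CT$, and $R_\infty(T)$ is finite.

\chapter{Scalar Linear Strategies}

\section{Setup}

We identify a kernel with its integral operator on $L^2[0,T]$. The following estimate is classical. Put $\Gamma(b)=\sum_{j\ge0}b^j/\sqrt{j!}$.

\begin{lem}[Lemma on Powers]\label{lem:powers}
If $G$ is a kernel or a strictly triangular matrix, and $\|G\|_2\le b$, then $\|G^j\|\le b^j/\sqrt{j!}$. Hence $\|(I+G)^{-1}\|\le\Gamma(b)$.
\end{lem}
\begin{proof}
Let $g(t)=\int G(t,s)^2ds$. For a unit vector $f$, let $\phi_j(t)=\int_0^t|G^jf|^2$. Cauchy--Schwarz gives $\phi_j'\le g\,\phi_{j-1}$, so $\phi_j(t)\le(\int_0^tg)^j/j!$. Matrices correspond to step kernels.
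\end{proof}

Let $S$ be the kernel equal to $1$ for $s<t$. Under $\sigma_K$ we have $q(t)=\int G(t,s)\,dY(s)$, where $G=S(I+K)$. Substituting $dY=Aq\,dt+dW$ repeatedly, we find that $q(t)=\int Q_A(t,s)\,dW(s)$ and $u(t)=\int U_A(t,s)\,dW(s)$, with the matrix-valued kernels
\begin{equation}\label{eq:QU}
Q_A=\sum_{j\ge0}A^j\,G^{j+1},\qquad U_A=\sum_{j\ge0}A^j\,KG^j .
\end{equation}
Define the \emph{moments} $\fm_{ij}(A)=\ntr((A^i)^\top A^j)$. By It\^o's isometry,
\begin{equation}\label{eq:J}
J_T(K,A)=\Phi(K,G,A):=\sum_{i,j\ge0}\fm_{ij}(A)\big(\ip{G^{i+1}}{G^{j+1}}+\ip{KG^i}{KG^j}\big).
\end{equation}
The expression $\Phi$ makes sense for any pair of kernels $(K,G)$. By Lemma \ref{lem:powers}, on bounded sets of pairs the series converges uniformly and is Lipschitz in $(K,G)$, uniformly for $A\in\cA$.

The functions $J_T(K,\cdot)$, $\alpha$ and $\beta$ are invariant under orthogonal conjugation. On a direct sum, each is the average of its values on the blocks, weighted by their sizes.

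\begin{lem}[Lemma on Kernels]\label{lem:kernels}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a closed ball $\cK$ of kernels, depending only on $M$ and $T$, such that $\Lin_T(A)=\inf_{K\in\cK}J_T(K,A)$ for all $A\in\cA$.
\item $J_T(\cdot,A)$ is bounded and weakly lower semicontinuous on $\cK$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose $J_T(K,A)\le B^2$. The scalar kernels $X=\ntr(AQ_A)$ and $\ntr U_A$ have $L^2$ norms at most $MB$ and $B$. By \eqref{eq:QU}, $\ntr U_A=K(I+X)$. So $\|K\|_2\le B\,\Gamma(MB)$. Take $B^2=1+\sup_{\cA}\Lin_T$.

(b) Suppose bounded sequences $X_n$, $X_n'$ converge to $X$, $X'$ in the weak operator topology. Since $S$ is compact, $X_nSX_n'\to XSX'$ in that topology. Now let $K_n\to K$ weakly in $\cK$. By induction, $G_n^{j+1}\to G^{j+1}$ and $K_nG_n^j\to KG^j$ in the weak operator topology. They are bounded in $L^2$, so they also converge weakly in $L^2$. By Lemma \ref{lem:powers}, the same is true of the sums \eqref{eq:QU}. Finally, norms are weakly lower semicontinuous.
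\end{proof}

\section{Generic Noise}

Fix a window length $\tau$. In this section, constants depend on $M$ and $\tau$. Put $B^2=\sup_{\cA}\Lin_\tau$, and let $h=\tau/m$ for an integer $m$.

Let $D\in\cA_N$, and let $\cV\subset\R^N$ be a subspace with orthogonal projection $\Pi$. We consider $N\times m$ matrices $\bQ,\bU,\bY,\bW$ whose columns, indexed by $0\le k<m$, satisfy
\begin{equation}\label{eq:disc}
\begin{gathered}
\by_k=D\bq_k+\bw_k,\qquad \bq_0\in\cV,\qquad \bu_0=0,\\
\bq_k=\bq_{k-1}+h(\by_{k-1}+\bu_k),\qquad \bu_k\in\cV+\spn\{\by_j:j<k\}\qquad(k\ge1).
\end{gathered}
\end{equation}
For $0<\theta<1$, we call $(\bW,\cV)$ \emph{$\theta$-generic} if
\[
\|(D^i\bW)^\top D^j\bW-\fm_{ij}(D)I\|\le\theta
\quad\text{and}\quad
\|\Pi(D^i)^\top D^j\bW\|\le\theta
\]
for all integers $0\le i,j\le1/\theta$. The next lemma is deterministic. In particular, the coefficients of $\bu_k$ in \eqref{eq:disc} may depend on all the data.

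\begin{lem}[Lemma on Generic Noise]\label{lem:generic}
Given $\varepsilon>0$, there exist $\theta$ and $m_0$, depending only on $M,\tau,\varepsilon$, with the following property. If $m\ge m_0$, if \eqref{eq:disc} holds, and if $(\bW,\cV)$ is $\theta$-generic, then
\[
\|\bQ\|_2^2+\|\bU\|_2^2\ge\Lin_\tau(D)-\varepsilon .
\]
\end{lem}
\begin{proof}
We may assume $\|\bQ\|_2^2+\|\bU\|_2^2\le B^2$. We have $\|\bW\|\le2$, so $\|\bY\|\le2+MB$. In this proof, $o(1)$ tends to zero with $\theta$, uniformly in $N$, $m$ and all the matrices.

Write $\bU=\bU^0+\bY K$, where $K$ is a strictly upper triangular $m\times m$ matrix and $\bU^0$ has its columns in $\cV$. Let $\Sigma_{jk}=h\,1_{j<k}$ and $\Sigma'_{jk}=h\,1_{j\le k}$, and put $G=\Sigma+K\Sigma'$. Then $G$ is strictly upper triangular, and \eqref{eq:disc} gives
\begin{equation}\label{eq:expand}
\bQ=\bX+\bY G,\qquad \bY=\sum_{j\ge0}D^j(\bW+D\bX)G^j,
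\end{equation}
for a matrix $\bX$ with columns in $\cV$. These identities, and genericity, persist if we keep only the first $k$ columns, together with the upper left $k\times k$ blocks of $K$ and $G$.

We first bound the columns $K_k$ of $K$. We claim that
\begin{equation}\label{eq:apriori}
|K_k|\le4\Gamma_*|\bu_k|,\qquad\text{where }\Gamma_*=\Gamma(2MB+1).
\end{equation}
This is trivial for $k=0$. Assume it for columns $0,\dots,k-1$, and keep only those columns. Then $\|K\|_2\le4\Gamma_*B$. Hence $\|G\|_2\le C$ and $\|\bX\|_2=\|\bQ-\bY G\|_2\le C$. Since $D\bQ=\bY-\bW$, formula \eqref{eq:expand} and genericity give
\[
\|\bW^\top D\bQ-F\|_2=o(1),\qquad F=\sum_{j\ge1}\fm_{0j}(D)\,G^j .
\]
Here Lemma \ref{lem:powers} controls the terms with a power of $D$ greater than $1/\theta$. We have $\|\bW^\top D\bQ\|_2\le2MB$. So, for small $\theta$, the strictly triangular matrix $F$ satisfies $\|F\|_2\le2MB+1$, and $\|(I+F)^{-1}\|\le\Gamma_*$. Moreover,
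\[
\bW^\top(I-\Pi)\bY=\bW^\top\bW+\bW^\top D\bQ-(\Pi\bW)^\top\bY=I+F+o(1)
\]
in operator norm. For small $\theta$ this matrix has an inverse of norm at most $2\Gamma_*$. Thus $|x|\le4\Gamma_*|(I-\Pi)\bY x|$ for all $x\in\R^k$. Take for $x$ the first $k$ entries of $K_k$. Then $(I-\Pi)\bY x=(I-\Pi)\bu_k$, and \eqref{eq:apriori} follows. The required smallness of $\theta$ is independent of $k$, so the induction is complete.

Now keep all the columns. We know that $K,G,\bX,\bU^0$ have Hilbert--Schmidt norms at most $C$. By \eqref{eq:expand},
\begin{align*}
\bQ&=\sum_jD^j\bW G^{j+1}+\Big[\bX+\sum_jD^{j+1}\bX G^{j+1}\Big],\\
\bU&=\sum_jD^j\bW G^jK+\Big[\bU^0+\sum_jD^{j+1}\bX G^jK\Big].
\end{align*}
In each line, genericity makes the inner product of the first sum with the bracket $o(1)$. We discard the squared norms of the brackets and use genericity again, obtaining
\begin{equation}\label{eq:disccost}
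\|\bQ\|_2^2+\|\bU\|_2^2\ge\sum_{i,j}\fm_{ij}(D)\big(\ip{G^{i+1}}{G^{j+1}}+\ip{G^iK}{G^jK}\big)-o(1).
\end{equation}

To an $m\times m$ matrix $X$, associate the step function $\widetilde X(t,s)=X_{jk}/h$ for $s\in[jh,(j+1)h)$ and $t\in[kh,(k+1)h)$. This map preserves Hilbert--Schmidt inner products and reverses products. So the sum in \eqref{eq:disccost} equals $\Phi(\widetilde K,\widetilde G,D)$. Both $\widetilde\Sigma$ and $\widetilde{\Sigma'}$ lie within $\sqrt{h\tau}$ of $S$ in $L^2$, so $\|\widetilde G-S(I+\widetilde K)\|_2\le C\sqrt h$. The sum is therefore at least $J_\tau(\widetilde K,D)-C\sqrt h$, which proves the lemma.
\end{proof}

\begin{lem}[Lemma on Atypical Noise]\label{lem:conc}
There is $c_\theta\in(0,1)$, depending only on $\theta$ and $M$, with the following property. Suppose $\bW$ has independent normal entries of mean $0$ and variance $1/N$. Suppose $\cV$ is independent of $\bW$, and $m+\dim\cV\le c_\theta N$. Then $(\bW,\cV)$ is $\theta$-generic with probability at least $1-e^{-c_\theta N}$.
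\end{lem}
\begin{proof}
Condition on $\cV$. Fix $i,j\le1/\theta$ and unit vectors $x,x'\in\R^m$ and $v\in\cV$. The Gaussian quadratic form $\ip{D^i\bW x}{D^j\bW x'}$ has mean $\fm_{ij}(D)\ip{x}{x'}$. By the Hanson--Wright inequality \cite{Ver}, it deviates from its mean by more than $\theta/2$ with probability at most $2e^{-c'N}$, where $c'$ depends on $\theta$ and $M$. The same bound holds for the centered Gaussian $\ip{D^iv}{D^j\bW x}$. Take a union bound over $i,j$ and over $1/4$-nets of the unit spheres, which have at most $9^m$ and $9^{\dim\cV}$ points.
\end{proof}

\chapter{Bayesian Control}

\section{Setup}

Fix $D\in\cA_N$ and a strategy. Let $A=O^\top DO$ with $O$ Haar distributed. In the first four sections, $\prob$ and $\E$ refer to the joint law of $O$ and the game, and constants depend on $M$ and $\tau$.

Fix $\varepsilon>0$ and a window $[t_0,t_0+\tau]\subset[0,T]$. Take $\theta$ and $m\ge m_0$ as in Lemma \ref{lem:generic}. Put $t_k=t_0+kh$ and $\Delta Y_k=Y(t_{k+1})-Y(t_k)$. Let $\bar u_0=0$, and for $k\ge1$ let $\bar u_k$ be the mean of $u$ over $[t_{k-1},t_k]$. We define
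\[
\cC=\frac hN\sum_{0\le k<m}\big(|q(t_k)|^2+|\bar u_k|^2\big),
\qquad \cheap=\{\cC<\Lin_\tau(D)-\varepsilon\}.
\]
The event $\cheap$ is determined by the observations and coin flips. Our aim is to show that it is unlikely.

\section{The Frozen Game}

In the \emph{frozen game}, the drift $Aq(t)$ is replaced by $Aq(t_k)$ on each interval $[t_k,t_{k+1})$ of the window. The strategy remains the same function of $Y$ and $\xi$. The window then contributes to the likelihood the factor
\begin{equation}\label{eq:frozen}
\Lambda(O)=\prod_{0\le k<m}\exp\Big(\ip{DOq(t_k)}{O\Delta Y_k}-\frac h2|DOq(t_k)|^2\Big).
\end{equation}

\begin{lem}[Lemma on the Frozen Game]\label{lem:frozen}
Fix the history up to time $t_0$, a subspace $V$ with $\dim V+2m\le c_\theta N$, and a linear isometry $\iota:V\to\R^N$. Let $\nu$ be the uniform measure on $\{O:O|_V=\iota\}$. If we draw $O$ from $\nu$ and play the frozen game, then $\cheap$ has probability at most $e^{-c_\theta N}$.
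\end{lem}
\begin{proof}
Let $V_0=V$. Given $V_k$, choose an $\cF_{t_k}$-measurable unit vector $e_k\perp V_k$ such that $q(t_k)\in V_k+\R e_k$. Then set $V_{k+1}=V_k+\R e_k+\R\Delta Y_k$. Define
\[
\bq_k=\sqrt{h/N}\,Oq(t_k),\qquad \bu_k=\sqrt{h/N}\,O\bar u_k,\qquad
\by_k=O\Delta Y_k/\sqrt{hN},
\]
and $\bw_k=\by_k-D\bq_k$.

Let $z_0,\dots,z_{m-1}$ be independent standard Gaussian vectors, independent of the game. Let $\cH_k$ be generated by $\cF_{t_k}$, the restriction $O|_{V_k}$, and the $z_j$ with $j<k$. The first $k$ factors of \eqref{eq:frozen} depend on $O$ only through $O|_{V_k}$. So, given $\cH_k$, the matrix $O$ is uniform among orthogonal matrices with that restriction. In particular, $Oe_k$ is uniform on the unit sphere of $(OV_k)^\perp$. Write $z_k=z_k'+z_k''$ with $z_k'\in OV_k$ and $z_k''\perp OV_k$. Then
\[
g_k=z_k'+|z_k''|\,Oe_k
\]
is a standard Gaussian vector independent of $\cH_k$. The vectors $g_j,\bw_j$ with $j<k$ are $\cH_k$-measurable. Also, $\sqrt N\bw_k$ is a standard Gaussian vector independent of $\cF_{t_k}$, $O$ and all the $z_j$ together. Hence $g_0,\bw_0,g_1,\bw_1,\dots$ are independent.

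It follows that $\cV=\iota V+\spn\{g_0,\dots,g_{m-1}\}$ is independent of $\bW$. Almost surely, $Oe_k\in OV_k+\R g_k$. Induction on $k$ therefore gives
\[
O(V_k+\R e_k)\subset\cV+\spn\{\by_j:j<k\}.
\]
For $k\ge1$, the vector $h\bar u_k=q(t_k)-q(t_{k-1})-\Delta Y_{k-1}$ belongs to $V_k+\R e_k$. So \eqref{eq:disc} holds. Since $\cC=\|\bQ\|_2^2+\|\bU\|_2^2$, Lemmas \ref{lem:generic} and \ref{lem:conc} complete the proof.
\end{proof}

\section{The Posterior after a Long Past}

Put $Z=\int_0^{t_0}qq^\top dt$ and $H=\int_0^{t_0}dY\,q^\top$. By \eqref{eq:L}, the posterior of $O$ given $\cF_{t_0}$ has density proportional to
\begin{equation}\label{eq:post}
\exp\big(\tr(A^\top H)-\tfrac12\tr(A^\top AZ)\big).
\end{equation}
Let $0<\eta<1$. Let $\Pi_1$ project onto the span of the eigenvectors of $Z$ with eigenvalue greater than $\eta N$. Put $Z'=Z(I-\Pi_1)$ and $H'=H(I-\Pi_1)$, so that $\|Z'\|\le\eta N$. We introduce the $\cF_{t_0}$-measurable event
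\[
\good=\{\tr Z\le\eta^2N^2\ \text{ and }\ \|H'\|\le(8+M)\sqrt\eta\,N\}.
\]
Let $\prob^{\mathrm{fr}}$ be the law that agrees with $\prob$ until time $t_0$ and then follows the frozen game with the same $O$.

\begin{lem}[Lemma on the Past]\label{lem:past}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\E\tr Z\le\delta N^2$, then $\prob[\good]\ge1-\delta\eta^{-2}-e^{-N}$.
\item If $2\eta N+2m\le c_\theta N$, then
\[
\prob^{\mathrm{fr}}[\cheap\cap\good]\le\exp(Cm\sqrt\eta\,N-c_\theta N).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) We use the method of mixtures, as in \cite{APS}. Let $\Xi=H-AZ=\int_0^{t_0}dW\,q^\top$. For a unit vector $x$ and any $y\in\R^N$, the variable $\exp(\ip{y}{\Xi^\top x}-\frac12\ip{Zy}{y})$ has mean at most $1$. Averaging over a Gaussian $y$ with covariance $(\eta N)^{-1}I$ gives
\[
\E\Big[\det\big(I+Z/(\eta N)\big)^{-1/2}\exp\big(\tfrac12|(Z+\eta NI)^{-1/2}\Xi^\top x|^2\big)\Big]\le1 .
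\]
On the event $\tr Z\le\eta^2N^2$, the determinant is at most $e^N$. So the part of that event where $|(Z+\eta NI)^{-1/2}\Xi^\top x|^2>7N$ has probability at most $e^{-3N}$. Take a union bound over a $1/2$-net of at most $5^N$ points. After discarding probability $e^{-N}$, we have $\|(Z+\eta NI)^{-1/2}\Xi^\top\|^2\le28N$, and hence $\|\Xi(I-\Pi_1)\|^2\le56\eta N^2$. Now use $H'=AZ'+\Xi(I-\Pi_1)$, and apply Markov's inequality to $\tr Z$.

(b) Fix a history in $\good$. Let $V$ be the sum of the ranges of $\Pi_1$ and $H\Pi_1$. Then $\dim V\le2\eta N$. If $(v_i)$ is an orthonormal basis of the range of $\Pi_1$ consisting of eigenvectors of $Z$, then
\[
\tr(A^\top H\Pi_1)=\sum_i\ip{DOv_i}{OHv_i},\qquad
\tr(A^\top AZ\Pi_1)=\sum_i\ip{Zv_i}{v_i}\,|DOv_i|^2 .
\]
Both sums depend on $O$ only through $O|_V$. Condition also on $O|_V=\iota$. By \eqref{eq:post}, the law of $O$ is now proportional to $e^{\ell}\nu$, where $\nu$ is as in Lemma \ref{lem:frozen} and
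\[
\ell(O)=\tr(A^\top H')-\tfrac12\tr(A^\top AZ').
\]
A change in $O$ of rank at most $2m$ changes $A$ and $A^\top A$ by matrices of rank at most $4m$ and norm at most $C$. So it changes $\ell$ by at most $\Delta:=Cm\sqrt\eta\,N$.

Fix the observed path in the window. Let $V'$ be spanned by $V$ and the $2m$ vectors $q(t_k),\Delta Y_k$, so that $\Lambda(O)$ depends only on $O|_{V'}$. Any two isometries of $V'$ into $\R^N$ that extend $\iota$ differ by a product of at most $2m$ reflections. Left multiplication by this product carries one conditional law of $\nu$ given $O|_{V'}$ to the other, and it changes $O$ by rank at most $2m$. Consequently, any two values of the conditional mean of $e^\ell$ given $O|_{V'}$ have ratio at most $e^\Delta$. It follows that
\[
\frac{\int\Lambda\,e^{\ell}\,d\nu}{\int e^{\ell}\,d\nu}\le e^{\Delta}\int\Lambda\,d\nu .
\]
The left side is the conditional density of the observed path under $\prob^{\mathrm{fr}}$. The integral on the right is its density in Lemma \ref{lem:frozen}. Integrating over $\cheap$ proves (b).
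\end{proof}

\section{The Main Lemma}

\begin{lem}[Main Lemma on Windows]\label{lem:window}
Given $M,\tau,\varepsilon$, there is $\delta>0$ with the following property. Let $N\ge1/\delta$, let $D\in\cA_N$, and let $A=O^\top DO$ with $O$ Haar distributed. For any strategy and any window $[t_0,t_0+\tau]\subset[0,T]$ such that $\E\int_0^{t_0}|q|^2dt\le\delta N^2$, we have
\[
\frac1N\,\E\int_{t_0}^{t_0+\tau}\big(|q|^2+|u|^2\big)\,dt\ge\Lin_\tau(D)-2\varepsilon .
\]
\end{lem}
\begin{proof}
Call the left side $X$. We may assume $X\le B^2$. For $t\in[t_k,t_{k+1}]$,
\[
|q(t)-q(t_k)|^2\le2h\int_{t_k}^{t_{k+1}}|Aq+u|^2ds+2|W(t)-W(t_k)|^2 .
\]
Therefore
\begin{equation}\label{eq:osc}
\E\sum_k\int_{t_k}^{t_{k+1}}|q(t)-q(t_k)|^2dt\le CNh .
\end{equation}
By \eqref{eq:osc} and the inequalities of Minkowski and Jensen, $\E\,\cC\le X+C\sqrt h$. Hence
\begin{equation}\label{eq:X}
X\ge\Lin_\tau(D)-\varepsilon-B^2\,\prob[\cheap]-C\sqrt h .
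\end{equation}

By Girsanov's formula and \eqref{eq:osc}, the relative entropy of $\prob$ with respect to $\prob^{\mathrm{fr}}$, up to time $t_0+\tau$, is
\[
\mathrm{Ent}=\frac12\,\E\sum_k\int_{t_k}^{t_{k+1}}|A(q(t)-q(t_k))|^2dt\le CNh .
\]
Every event $\Omega$ up to that time satisfies the entropy inequality
\[
\prob[\Omega]\,\log\big(1/\prob^{\mathrm{fr}}[\Omega]\big)\le\mathrm{Ent}+\log2 .
\]
Suppose $\eta$ is small and $N$ is large, in terms of $m$ and $c_\theta$. Then Lemma \ref{lem:past}(b) gives $\prob^{\mathrm{fr}}[\cheap\cap\good]\le e^{-c_\theta N/2}$. Together with Lemma \ref{lem:past}(a), this yields
\[
\prob[\cheap]\le\frac{C(h+N^{-1})}{c_\theta}+\frac{\delta}{\eta^2}+e^{-N}.
\]
Recall that $\theta$ and $c_\theta$ do not depend on $m$. We choose $m$ large, then $\eta$ small, and finally $\delta$ small. The last two terms of \eqref{eq:X} then total at most $\varepsilon$.
\end{proof}

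Taking $t_0=0$ and $\tau=T$ proves Theorem \ref{thm:bayes}(A).

\section{One Strategy for All Invariant Priors}

We prove Theorem \ref{thm:bayes}(B). Let $\fM$ be the closure, in the product topology, of the set of moment sequences $(\fm_{ij}(A))$ with $A\in\cA$. It is compact and metrizable. By \eqref{eq:J}, the functions $J_T(K,\cdot)$ with $K\in\cK$ are equicontinuous on $\fM$. So $\Lin_T$ is continuous on $\fM$.

Fix $\varepsilon>0$. Setting a kernel equal to zero for $t\le d$ changes it little in $L^2$ when $d$ is small. By compactness, there are $d>0$ and kernels $K_1,\dots,K_n$, all vanishing for $t\le d$, such that $\min_iJ_T(K_i,\cdot)\le\Lin_T+\varepsilon$ on $\fM$.

Apply no control until time $d$, and observe $\widehat C(t,s)=N^{-1}\ip{q(t)}{q(s)}$ on $[0,d]^2$. This variable has variance $O(1/N)$, uniformly in $A$. Its mean is
\[
C_{\fm}(t,s)=\int_0^{\min(s,t)}\sum_{i,j}\fm_{ij}\frac{(t-r)^i(s-r)^j}{i!\,j!}\,dr,\qquad \fm=\fm(A).
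\]
Off the diagonal, $(\partial_t+\partial_s)C_\fm=\sum\fm_{ij}t^is^j/(i!\,j!)$. So the continuous map $\fm\mapsto C_\fm\in L^2([0,d]^2)$ is injective, and its inverse is uniformly continuous. From a fixed and sufficiently fine finite net of $\fM$, select the point $\widehat\fm$ for which $C_{\widehat\fm}$ is nearest to $\widehat C$. Let $i_*$ minimize $J_T(K_i,\widehat\fm)$, and follow $\sigma_{K_{i_*}}$ from time $d$ on. With probability $1-O(1/N)$, we have $J_T(K_{i_*},A)\le\Lin_T(A)+2\varepsilon$.

Let $X_i$ be the cost per coordinate that $\sigma_{K_i}$ incurs with the same noise $W$. By \eqref{eq:QU}, $NX_i$ is the squared norm of a centered Gaussian vector whose covariance has norm $O(1)$ and trace $O(N)$. So $X_i$ has variance $O(1/N)$. Our expected cost is
\[
\E X_{i_*}\le\E J_T(K_{i_*},A)+\sum_i\E|X_i-\E X_i|\le\Lin_T(A)+2\varepsilon+O(N^{-1/2}),
\]
uniformly for $A\in\cA_N$. Letting $\varepsilon$ tend to zero slowly with $N$ completes the proof of Theorem \ref{thm:bayes}.

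\chapter{Agnostic Control}\label{chap:agnostic}

\section{Mixed Strategies}

We prove Theorem \ref{thm:main}(A). Put
\[
F(K,A)=J_T(K,A)-\alpha(A)-R_\infty(T)\,\beta(A).
\]
By the definition of $R_\infty(T)$, we have $\inf_{K\in\cK}F(K,A)\le0$ for every $A\in\cA$.

Let $A_1,\dots,A_n\in\cA$, and let $(p_i)$ be a rational probability vector. A suitable direct sum $A$ of copies of the $A_i$ satisfies $F(\cdot,A)=\sum_ip_iF(\cdot,A_i)$. Therefore
\begin{equation}\label{eq:avg}
\inf_{K\in\cK}\sum_ip_iF(K,A_i)\le0 .
\end{equation}
Since $F(\cdot,A_i)$ is bounded on $\cK$, this extends to all probability vectors.

Let $\varepsilon>0$. The convex hull of the vectors $(F(K,A_i))_{i\le n}$, $K\in\cK$, must meet the set $\{v:v_i<\varepsilon\text{ for all }i\}$. Otherwise, a separating hyperplane would provide a probability vector violating \eqref{eq:avg}. Hence the sets
\[
\Big\{\lambda:\int F(K,A)\,d\lambda(K)\le\varepsilon\Big\},\qquad A\in\cA,\ \varepsilon>0,
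\]
of probability measures on $\cK$ have the finite intersection property. With its weak topology, $\cK$ is compact and metrizable, so its probability measures form a compact space. The above sets are closed, by Lemma \ref{lem:kernels}(b). Any $\lambda$ in their intersection proves (A).

\section{Horizons Short Compared with the Dimension}

Fix $A_0\in\cA_n$. Let $D_N\in\cA_N$ be the direct sum of $\lfloor N/n\rfloor$ copies of $A_0$ and a zero block. The moments of $D_N$ tend to those of $A_0$. So $\Lin_\tau(D_N)\to\Lin_\tau(A_0)$ for each $\tau$. Likewise, $\Opt_\tau(D_N)\to\Opt_\tau(A_0)$ and $\ntr P(D_N)\to\ntr P(A_0)$.

The worst-case regret of a strategy is at least its average regret over the matrices $O^\top D_NO$. For fixed $T$, Theorem \ref{thm:bayes}(A) thus gives
\[
\liminf_{N\to\infty}R_N(T)\ge\frac{\Lin_T(A_0)-\alpha(A_0)}{\beta(A_0)} .
\]
Taking the supremum over $A_0$ and using (A), we obtain Theorem \ref{thm:main}(B).

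Now let $T\to\infty$. By \eqref{eq:optlim}, $\alpha/T$ and $\beta/T$ converge uniformly on $\cA$ to functions $\alpha_\infty$ and $\beta_\infty\ge c$. Define
\[
R_\infty(\infty)=\sup_{A_0\in\cA,\ \tau>0}\frac{\tau^{-1}\Lin_\tau(A_0)-\alpha_\infty(A_0)}{\beta_\infty(A_0)} .
\]
Taking $\tau=T$ shows that $\limsup_{T\to\infty}R_\infty(T)\le R_\infty(\infty)$.

Suppose that also $T/N\to0$, and fix $A_0$ and $\tau$. We claim that, uniformly over strategies $\sigma$,
\[
\int\ecost_T(\sigma,O^\top D_NO)\,dO\ge\lfloor T/\tau\rfloor\big(\Lin_\tau(D_N)-o(1)\big).
\]
There is nothing to prove if the left side exceeds $(T/\tau)\Lin_\tau(D_N)$. Otherwise, $\E\int_0^T|q|^2dt\le CNT=o(N^2)$, and Lemma \ref{lem:window} applies to each of $\lfloor T/\tau\rfloor$ consecutive windows. This proves the claim.

It follows that $\liminf R_N(T)\ge R_\infty(\infty)$. Since $R_N(T)\le R_\infty(T)$, both $R_N(T)$ and $R_\infty(T)$ tend to $R_\infty(\infty)$. This proves Theorem \ref{thm:main}(C).

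\section{Horizons Long Compared with the Dimension}

We prove Theorem \ref{thm:main}(D). In this section, costs are not divided by $N$. Let $T/N\to\infty$, and put $t_1=\sqrt{NT}$. Then $N=o(t_1)$, $t_1=o(T)$, and $t_1\ge\sqrt T$. Our strategy has three phases.
\begin{enumerate}
\item Use the safe feedback until time $t_1$. Form $Z=\int_0^{t_1}qq^\top dt$ and $H=\int_0^{t_1}dY\,q^\top$. Put $\widehat A=HZ^{-1}$ if this exists and has norm at most $M+1$, and put $\widehat A=0$ otherwise.
\item Use $u=-\widehat Pq$, where $\widehat P=P(\widehat A)$, until the first time $t_2\ge t_1$ at which $|q|^2\ge Nt_1$.
\item If $t_2<T$, use the safe feedback from then on.
\end{enumerate}
Starting from $x$, the safe feedback has expected cost at most $C(|x|^2+Nt)$ over a time $t$. So the first phase costs $o(NT)$. Also, $\E|q(t_1)|^6\le CN^3$.

Fix $0<\zeta<1/2$. We first show that
\begin{equation}\label{eq:est}
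\prob[\|\widehat A-A\|>\zeta]\le C^Ne^{-c\zeta^2t_1}=o(1/t_1).
\end{equation}
Since $\|e^{(A-(M+1)I)t}\|\le e^{-t}$, for each unit vector $v$ the Gaussian process $\ip{v}{q(t)}$ has a covariance operator of norm at most $1$ on $L^2[0,t_1]$. Its squared norm $\ip{Zv}{v}$ has mean between $ct_1$ and $t_1$. Bernstein's inequality and a net give $c't_1I\le Z\le2t_1I$, except with probability $C^Ne^{-ct_1}$. For unit vectors $x,v$, the variable $\ip{x}{(H-AZ)v}$ is the final value of a martingale with quadratic variation $\ip{Zv}{v}$. The exponential martingale inequality and another net give $\|H-AZ\|\le c'\zeta t_1$, except with further probability $C^Ne^{-c\zeta^2t_1}$. This proves \eqref{eq:est}.

Suppose $\|\widehat A-A\|\le\zeta$. By \eqref{eq:ric} for $\widehat A$, the drift of $X=\ip{\widehat Pq}{q}$ in the second phase is
\begin{equation}\label{eq:drift}
\tr\widehat P-|q|^2-|u|^2+2\ip{\widehat Pq}{(A-\widehat A)q}\le\tr\widehat P-(1-\zeta)(|q|^2+|u|^2).
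\end{equation}
So the conditional expected cost of that phase is at most $(T\tr\widehat P+X(t_1))/(1-\zeta)$. Exchanging $A$ and $\widehat A$ in \eqref{eq:drift} and using \eqref{eq:optlim} gives $\tr\widehat P\le\tr P(A)/(1-\zeta)$.

By \eqref{eq:drift} and It\^o's formula, the drift of $X^3$ is at most $CNX^2-cX^3\le CN^3$. Optional stopping and \eqref{eq:est} therefore give $\prob[t_2<T]\le C(1+T)t_1^{-3}+o(1)=o(1)$. Since $|q(t_2)|^2\le Nt_1+|q(t_1)|^2$, the third phase has expected cost $o(NT)$. The second phase always costs at most $CNt_1T$, so the event in \eqref{eq:est} contributes $o(NT)$ to it.

Altogether, the expected cost is at most $(1-\zeta)^{-2}T\tr P(A)+o(NT)$, uniformly in $A$. Since $\zeta$ is arbitrary, (D) follows from \eqref{eq:optlim}. The proof of Theorem \ref{thm:main} is complete.

\chapter{The Size of the Regret}

\section{Setup}

In this chapter, constants are absolute. When $M$ is bounded and $T\ge1$, the safe feedback shows that the multiplicative regret lies between $1$ and a constant. So in Theorem \ref{thm:size} we may assume that $M$ is large. We may also assume $1\le T<\infty$.

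We pass to the variables $Mt$, $\sqrt M\,q$, $u/\sqrt M$ and $A/M$, keeping the old names. The equation of motion and the class of scalar linear strategies are unchanged. Now $\|A\|\le1$, the horizon is $L=MT\ge M$, and the cost is
\[
\int_0^L\big(\rho|q|^2+|u|^2\big)\,dt,\qquad \rho=M^{-2}.
\]
Until Section \ref{sec:sym}, the symbols $J$, $\Opt$ and $P_t$ refer to this cost. Formula \eqref{eq:opt} still holds. For a scalar $a$, we have $\Opt_L(a)\le L(a+\sqrt{a^2+\rho})$.

\section{Waiting and Cancelling}

Let $n=\lfloor\log M\rfloor$. Let $\psi$ be the Legendre polynomial of degree $n$ for the interval $[0,1]$, normalized by $\psi(0)=1$. It is orthogonal to all polynomials of lower degree, and $|\psi|\le1$, $|\psi'|\le2n^2$ on $[0,1]$. Put $\kappa(y)=(1-\psi(y))/y$. Then
\begin{equation}\label{eq:kappa}
|\kappa(y)|\le\min(2/y,\,2n^2),\qquad \int_0^1y\,\kappa(y)^2dy\le C\log n .
\end{equation}

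Divide time into periods of length $n$, and describe each period by a local time $t\in[1-n,1]$. We take $u(t)=0$ for $t\le0$, and
\begin{equation}\label{eq:burst}
u(t)=-q(t-1)-\int_{t-1}^0\kappa(t-s)\,dq(s)\qquad\text{for }0<t<1 .
\end{equation}
By induction on the periods, this is a scalar linear strategy with a bounded kernel.

Suppose first that there is no noise on $[-1,1]$. Then $q(s)=e^{As}x$ on $[-1,0]$, where $x=q(0)$. Substituting $y=t-s$, we find
\begin{align*}
e^{-A}q(1)&=x+\int_0^1e^{-At}u(t)\,dt\\
&=x-e^{-A}x-\int_0^1y\,\kappa(y)Ae^{-Ay}x\,dy=\int_0^1\psi(y)Ae^{-Ay}x\,dy .
\end{align*}
The first $n$ terms of the Taylor series of $e^{-Ay}$ integrate to zero. So the last expression has length at most $2|x|/n!$. Thus a displacement present at any local time $s\le-1$ is multiplied, by the end of the period, by a matrix of norm at most $2e^n/n!\le1/n$.

Next consider a unit impulse at time $s\in(-1,0)$. By \eqref{eq:kappa}, it produces a control of $L^1$ norm at most $C+2\log(1/|s|)$. It therefore changes $q(1)$ by at most $C(1+\log(1/|s|))$. A unit impulse at $s\in(0,1)$ changes $q(1)$ by at most $e$. The squares of all these bounds have integral at most $C$ over the period. Since also the initial position is contracted by $1/n$, the covariance of $q$ is at most $CI$ at the start of every period.

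Put $\varphi(t)=\ntr(e^{A^\top t}e^{At})$ and $\cG=\int_0^n\varphi\,dt$. Since $\varphi(0)=1$ and $|\varphi'|\le2\varphi$, we have $1\le\max_{[0,n]}\varphi\le C\cG$. Hence $N^{-1}\E|q|^2\le C\cG$ while we wait. Writing $dq=Aq\,ds+dW$ in \eqref{eq:burst}, we obtain
\[
N^{-1}\E|u(t)|^2\le C\cG\,\big(1+\log(1/t)\big)^2+C\int_t^1\kappa(y)^2dy .
\]
By \eqref{eq:kappa}, the integral of this over $0<t<1$ is at most $C(\cG+\log n)\le C\cG\log n$. The same bound then holds for $N^{-1}\E|q|^2$ during the burst. As $\rho n\le1$, each period costs at most $C\cG\log n$ per coordinate. The total expected cost is at most $C\cG L(\log n)/n$.

It remains to bound the opponent's cost from below. The map $u\mapsto\int_0^te^{A(t-r)}u(r)\,dr$ has norm at most $e^n$ on $L^2[0,n]$, and $\rho e^{2n}\le1$. So every noiseless path starting at $x$ satisfies
\[
\rho\int_0^n|e^{At}x|^2dt\le2\int_0^n\big(\rho|q|^2+|u|^2\big)\,dt .
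\]
Thus $\ntr P_n\ge\rho\cG/2$, and \eqref{eq:opt} gives $\Opt_L(A)\ge(L-n)\rho\cG/2$. The multiplicative regret is at most $C\rho^{-1}(\log n)/n$. This is the upper bound in Theorem \ref{thm:size}.

\section{Growth under a Cheap Control}

For a scalar $a$, let $Q_a$ and $U_a$ be as in \eqref{eq:QU}.

\begin{lem}[Lemma on Cheap Controls]\label{lem:cheap}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $c_1>0$ such that, for all large $n$, every kernel on $[0,n]$ with $\|U_{-1}\|_2^2\le c_1\log n$ satisfies $\int_{1/2}^1\|Q_a\|_2^2\,da\ge e^{n/2}$.
\item For any fixed kernel on an interval $[0,n]$ of positive length, $\|Q_a\|_2$ grows at least exponentially as $a\to+\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\Theta=-U_{-1}$, and let $\cE\ge\max(1,\|\Theta\|_2^2)$. We have $Q_a=G(I-aG)^{-1}$ and $U_a=K(I-aG)^{-1}$. It follows that
\[
U_a=-\Theta\big(I+(a+1)Q_a\big),\qquad Q_a=S(I+aQ_a+U_a).
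\]
Call $s$ \emph{regular} if $\int\Theta(t,s)^2dt\le2\cE$. For almost every regular $s$, the function $p_a(t)=e^{-a(t-s)}Q_a(t,s)$ is the solution on $[s,n]$ of
\begin{equation}\label{eq:p}
p_a'(t)=-(a+1)\int_s^t\Theta(t,r)e^{-a(t-r)}p_a(r)\,dr-e^{-a(t-s)}\Theta(t,s),\qquad p_a(s)=1 .
\end{equation}
Fix a regular $s$, and define $p_a$ by \eqref{eq:p} for all complex $a$. Then $p_a(t)$ is an entire function of $a$. For $\operatorname{Re}a>0$, the inequalities of Gronwall and Cauchy--Schwarz give
\begin{equation}\label{eq:upper}
|p_a(t)|\le\Big(1+\sqrt{\cE/\operatorname{Re}a}\Big)\exp\Big(|a+1|\sqrt{\cE n/(2\operatorname{Re}a)}\Big).
\end{equation}

Next we prove a lower bound at suitable real points $b$. Put
\[
\omega(y)=\sqrt y\,e^{-y/2},\qquad \mathcal I(b)=\iint_{r<t}\Theta(t,r)^2\,\omega(b(t-r))\,dr\,dt .
\]
Call $b$ \emph{quiet} if $b\ge400\cE$ and $\mathcal I(b)\le1/400$. For quiet $b$, let
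\[
\chi(t)=(b+1)\int_s^t|\Theta(t,r)|e^{-b(t-r)/2}dr+e^{-b(t-s)/2}|\Theta(t,s)| .
\]
By Cauchy--Schwarz, the integral of $\chi$ over any interval of length $1/b$ is at most
\[
2(2\pi)^{1/4}\,\mathcal I(b)^{1/2}+(2\cE/b)^{1/2}<1/4 .
\]
We claim that
\begin{equation}\label{eq:boot}
0<p_b(r)\le2e^{b(t-r)/2}p_b(t)\qquad\text{for }s\le r\le t\le n .
\end{equation}
This holds for $t$ near $s$. As long as it holds, \eqref{eq:p} gives $|p_b'|\le2\chi p_b$, and so
\[
\log\frac{p_b(r)}{p_b(t)}\le2\int_r^t\chi\le\frac{1+b(t-r)}2 .
\]
That is \eqref{eq:boot} with $\sqrt e$ in place of $2$. By continuity, \eqref{eq:boot} holds throughout. Applying Cauchy--Schwarz to $\int_s^n\chi$, we conclude that
\begin{equation}\label{eq:lower}
\log p_b(t)\ge-4\sqrt{\cE nb}-2\qquad\text{for quiet $b$ and }s\le t\le n .
\end{equation}

We can now prove (b). Take $\cE$ so large that the regular points of $[0,n/3]$ have positive measure. By dominated convergence, $\mathcal I(b)\to0$ as $b\to\infty$, so every large $b$ is quiet. For regular $s\le n/3$ and $t\ge2n/3$, \eqref{eq:lower} gives $Q_b(t,s)\ge\exp(bn/3-4\sqrt{\cE nb}-2)$.

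For (a), take $\cE=c_1\log n\ge1$. Since $\int_0^\infty\mathcal I(b)\,db/b=\sqrt{2\pi}\,\|\Theta\|_2^2<3\cE$, there is a quiet $b\le400\cE e^{1200\cE}$. Fix $t\in[s,n]$, and let $f(a)=p_a(t)$. By \eqref{eq:upper} and \eqref{eq:lower}, there is a number $B'=C\sqrt{\cE nb}$ such that $\log f(b)\ge-B'$, while $\log|f|\le B'$ on the region
\[
\Omega=\{1/4<|a|<2b,\ |\arg a|<\pi/4\}.
\]
Let $\varpi$ be the harmonic measure of the segment $[1/2,1]$ in $\Omega\setminus[1/2,1]$. We have $\varpi(2)\ge c$. Harnack's inequality, applied along a chain of $O(\log b)$ discs, gives $\varpi(b)\ge cb^{-C}$. The two-constants theorem \cite{Ran} states that
\[
\log f(b)\le\varpi(b)\log\max_{[1/2,1]}|f|+(1-\varpi(b))B' .
\]
If $c_1$ is small enough, then $2B'/\varpi(b)\le\sqrt n\,e^{C\cE}\le n^{3/4}$. Hence $\max_{[1/2,1]}|f|\ge\exp(-n^{3/4})$. Cauchy's estimate gives $|f'|\le C\exp(n^{3/4})$ on the segment. Therefore
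\[
\int_{1/2}^1|f(a)|^2da\ge c\exp(-4n^{3/4}).
\]
The regular points of $[0,1]$ have measure at least $1/2$. For such $s$, for $t\in[n-1,n]$ and for $a\ge1/2$, we have $Q_a(t,s)^2\ge e^{n-2}f(a)^2$. Integrating in $a$, $s$ and $t$ proves (a).
\end{proof}

We now prove the lower bound in Theorem \ref{thm:size}. Let $n=10\log M$. Let $\mu_0$ be the probability measure that puts mass $1-\rho$ at $-1$ and spreads mass $\rho$ uniformly over $[1/2,1]$. By Lemma \ref{lem:cheap}(a), every kernel on $[0,n]$ satisfies
\[
\int J_n(K,a)\,d\mu_0(a)\ge\min\big\{(1-\rho)c_1\log n,\ \rho^2e^{n/2}\big\}\ge c\log n .
\]
Let $K$ be a kernel on $[0,L]$, and let $I'$ be a subinterval. Since kernels vanish for $t\le s$, the restrictions of $Q_a$ and $U_a$ to $I'\times I'$ are given by \eqref{eq:QU} for the restriction of $K$. Summing over $\lfloor L/n\rfloor$ disjoint intervals of length $n$, we obtain
\[
\int J_L(K,a)\,d\mu_0(a)\ge cL(\log n)/n .
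\]
On the other hand, $\int\Opt_L(a)\,d\mu_0(a)\le4\rho L$. Theorem \ref{thm:main}(A), applied to $1\times1$ matrices, says that $\int J_L(K,a)\,d\lambda(K)\le R_\infty(T)\,\Opt_L(a)$. Integrating against $\mu_0$ gives $R_\infty(T)\ge c\rho^{-1}(\log n)/n$. The proof of Theorem \ref{thm:size} is complete.

\section{Symmetric Matrices}\label{sec:sym}

We return to the original variables and prove Theorem \ref{thm:sym}. The arguments of Chapter \ref{chap:agnostic} apply to any subclass of $\cA$ that contains the zero matrices and is closed under direct sums and orthogonal conjugation. The lower bound in Theorem \ref{thm:size} used only $1\times1$ matrices. So both theorems hold for symmetric matrices. From now on, $R_\infty(T)$, $\lambda$ and $F$ refer to that class.

If $A$ is symmetric with eigenvalue distribution $\mu$, then $J_T(K,A)=\int J_T(K,a)\,d\mu(a)$, and similarly for $\alpha$ and $\beta$. Hence
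\[
R_\infty(T)=\sup_\mu\ \frac{\inf_{K\in\cK}\int J_T(K,a)\,d\mu(a)-\int\alpha\,d\mu}{\int\beta\,d\mu}.
\]
The functions $J_T(K,\cdot)$, $K\in\cK$, are equicontinuous on $[-M,M]$, so the quotient is weakly continuous in $\mu$. We may therefore take the supremum over all probability measures on $[-M,M]$, and it is attained. Fix a maximizer $\mu$. Conclusion (II) follows from this continuity, Theorem \ref{thm:bayes}(A) and Theorem \ref{thm:main}(A).

Let $\Psi(a)=\int F(K,a)\,d\lambda(K)$. The choice of $\lambda$ gives $\Psi\le0$ on $[-M,M]$, and the choice of $\mu$ gives $\int\Psi\,d\mu\ge0$. So $\Psi$ vanishes on the support of $\mu$, which proves (I).

We finish with the analyticity argument of \cite{CEFR}. By \eqref{eq:J} and Lemma \ref{lem:powers}, $\int J_T(K,a)\,d\lambda(K)$ is an entire function of $a$. The function $\Opt_T(a)$ is real-analytic on $\R$, since $P_t$ solves a Riccati equation depending analytically on $a$. It is $O(a)$ as $a\to+\infty$. Thus $\Psi$ is real-analytic on $\R$. By Lemma \ref{lem:cheap}(b) and Fatou's lemma, $\Psi(a)/a\to\infty$ as $a\to+\infty$. So $\Psi$ is not identically zero, and it has finitely many zeros in $[-M,M]$. The support of $\mu$ is therefore finite, and Theorem \ref{thm:sym} is proved.

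\end{document}
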